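\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\mathsf{b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\free}{\mathrm{free}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Spectral Sketches Below the Ramanujan Bound for Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that general data structures store Laplacian quadratic forms in fewer bits than sparsifiers do, for every error $\eps$ with $n^{-o(1)}\le\eps=O(\log^{-30}n)$. Every graph on $n$ vertices with polynomially bounded integer weights has an $\eps$-spectral sketch of $(1+o(1))\,n\lg n/\eps^2$ bits. Storing a sparsifier, that is, a reweighted subgraph, takes $(2-o(1))\,n\lg n/\eps^2$ bits in the worst case. For simple regular graphs, with error $\eps$ times the degree and sketches that decode to a matrix, we determine the optimal size: it is $(\frac12+o(1))\,n\lg n/\eps^2$ bits, a quarter of the Ramanujan bound. The sketches store a random sample of edges that is too small to be a sparsifier, and the decoder removes part of the sampling noise by a nonlinear function of the sample.
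\end{abstract}

\section{Introduction}
An $\eps$-spectral sparsifier of a graph $G$ is a reweighted subgraph $H$ with $(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$. Batson, Spielman and Srivastava \cite{bss} showed that $(4+o(1))n/\eps^2$ edges suffice as $\eps\to0$. A Ramanujan graph approximates the complete graph with about $2n/\eps^2$ edges. This number, the \emph{Ramanujan bound}, cannot be improved for sparsifiers in general \cite{st}.

Andoni et al.\ \cite{andoni} asked whether a data structure that is not a graph can be smaller. Carlson, Kolla, Srivastava and Trevisan \cite{ckst} proved a lower bound of $(1-o(1))\,n\lg n/(500\eps^2)$ bits, so the gain is at most a constant factor. They also observed that the rigidity behind their proof disappears at the Alon--Boppana threshold. This leaves two questions. Is there any gain at all? And does the Ramanujan bound limit the information needed to approximate a graph, or only one way of presenting it?

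\begin{definition}
An \emph{$\eps$-spectral sketch} of $G$ is a bit string from which a fixed decoder computes a function $f$ with $|f(x)-x^TL_Gx|\le\eps\,x^TL_Gx$ for all $x\in\R^n$. If $G$ is $d$-regular, an \emph{$\eps$-additive sketch} guarantees instead that $|f(x)-x^TL_Gx|\le\eps d\|x\|^2$. A sketch is \emph{quadratic} if $f(x)=x^TMx$ for a symmetric matrix $M$.
\end{definition}

Throughout the paper,
\begin{equation}\label{eq:range}
n^{-o(1)}\le\eps=O(\log^{-30}n),\qquad\bits:=\frac{n\lg n}{\eps^2}.
\end{equation}
An edge costs $(1+o(1))\lg n$ bits in this range, so the sparsifiers of \cite{bss} give sketches of $(4+o(1))\bits$ bits. This is the best earlier upper bound that we know. We prove three results.
\begin{itemize}
\item Every graph with polynomially bounded integer weights has a quadratic $\eps$-spectral sketch of $(1+o(1))\bits$ bits (Theorem \ref{thm:general}).
\item Every scheme that stores a sparsifier needs $(2-o(1))\bits$ bits in the worst case (Theorem \ref{thm:lower}). So sketches are strictly more efficient than sparsifiers.
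\item The optimal worst-case size of quadratic $\eps$-additive sketches of simple regular graphs is $(\frac12+o(1))\bits$ (Theorems \ref{thm:lower} and \ref{thm:regular}).
\end{itemize}
We do not determine the constant for quadratic $\eps$-spectral sketches of all graphs; our results place it between $\frac12$ and $1$. We also do not treat constant $\eps$, and we make no claim about running time.

\subsection{Related Work}
Srivastava and Trevisan \cite{st} proved the Ramanujan lower bound for weighted sparsifiers of expanders of large girth. Their girth hypothesis cannot be met in the range \eqref{eq:range}, so we give a version of the bound that applies there. Chen, Shi and Trevisan \cite{cst} went below the Ramanujan bound for \emph{cut} sparsifiers of the clique. We keep the spectral guarantee and change the representation.

The function applied by our decoder is a smoothed form of the shrinkage rule of Gavish and Donoho \cite{gd}, which is optimal in operator norm for a fixed-rank signal in white noise. The matrix pencil through which we apply it is a version of the Bethe Hessian \cite{skz}. In our setting the signal is an arbitrary graph and the noise is not white. We control the noise with the intrinsic freeness theorems of \cite{bbvh,bvh}, the linearization method of \cite{ht}, and creation operators in the manner of Lehner \cite{lehner}. The count of closed walks in Section \ref{sec:cycles} uses a Cauchy--Schwarz argument similar to one of Janzer \cite{janzer}. The benefit of preserving degrees in sparsification is known from \cite{chu}.

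\subsection{Techniques}
Sample a dense regular graph down to degree $k$. After normalization, the sample is the graph plus noise of norm about $2/\sqrt k$. Erasing the bulk of its spectrum and shrinking the outlying eigenvalues reduces the error to $1/\sqrt k$. Halving the error is worth a factor of four in the number of edges.

The obstacle is that a graph with $O(n/\eps^2)$ edges has a bulk of its own, as wide as that of the noise. Lemma \ref{lem:denoise} shows that the same error bound survives if the graph's bulk looks like that of a tree. This need not be the case, but the failure is caused by short cycles, and edges on many short cycles can be stored in $o(\lg n)$ bits each. Lemma \ref{lem:decomp} removes such edges and groups the rest into small classes. Each class costs as much as a single edge, and the classes fit together like the edges of a tree.

\subsection{Notation and Organization}
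Asymptotic statements concern sequences of graphs with $n\to\infty$. Constants may depend on a small fixed $\delta>0$, except in the expression $O(\delta)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and identify scalars with multiples of the identity. We fix an integer $\omega\to\infty$ growing so slowly that $\omega^{\omega}=\eps^{-o(1)}$ and $\omega\lg(1/\eps)=o(\lg n)$. Any $m$ edges can be listed, grouped by one endpoint, in $m\lg n+O(m+n)$ bits.

A matrix is \emph{cheap} if the decoder can compute it to within $o(1)$ in operator norm from $o(\bits)$ bits. Sums and products of boundedly many cheap matrices of bounded norm are cheap. We use the stable-rank version of \cite{bss}, due to \cite{kmst,cnw}: if $\|\sum x_ix_i^T\|\le1$ and $\sum\|x_i\|^2\le k$, where $k\ge1$, then $\sum x_ix_i^T$ is within $\gamma$ of a reweighting of $O(k/\gamma^2)$ of its terms. Applying this to the stacked vectors $(a_i,b_i)$ gives the following.

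\begin{lemma}\label{lem:cheap}
Let each $a_i$ and $b_i$ be a vector with $O(1)$ nonzero entries, possibly multiplied by a fixed known matrix of polynomially bounded norm and condition number. If $\sum(a_ia_i^T+b_ib_i^T)$ has norm at most $h$ and trace at most $\tau$, and $h(\tau+h)=o(n/\eps^2)$, then $\sum a_ib_i^T$ is cheap.
\end{lemma}

The real numbers in such descriptions are polynomially bounded. We store them in $O(\lg n)$ bits each and ignore the rounding.

Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:denoise} and \ref{sec:cycles} develop the two tools. Section \ref{sec:regular} treats regular graphs and Section \ref{sec:general} treats weighted graphs.

\section{Lower Bounds for Sketches and Sparsifiers}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. The following hold for both $\eps$-spectral and $\eps$-additive sketches of simple regular graphs.
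\begin{enumerate}
\item[(a)] Quadratic sketches need $(\frac12-o(1))\bits$ bits, even if they only have to work for half of the graphs of degree $2\lfloor\eps^{-2}\rfloor$.
\item[(b)] Sketches that decode to the Laplacian of a reweighted subgraph need $(2-o(1))\bits$ bits in the worst case.
\end{enumerate}
\end{theorem}

Both parts use an entropy form of the Alon--Boppana argument, in the spirit of \cite{hoory,st}. Let $\gamma_r$ be the $r$th root of the $r$th Catalan number, so that $\gamma_r\to4$.

\begin{lemma}\label{lem:ball}
Fix $r$. Let $W$ be a weighted adjacency matrix with weighted degrees $w_u>0$ and combinatorial degrees $d_u$, and suppose $\max W_{uv}/w_u=o(1)$. Then some ball $S$ of radius $r$ satisfies $\|W[S]\|^2\ge(\gamma_r-o(1))h$, where $h=\sum w_u/\sum(d_u/w_u)$.
\end{lemma}
\begin{proof}
Embed a rooted plane tree with $r$ edges at random. The root is drawn from the stationary distribution $\pi$, and each child is one random walk step from its parent. The embedding is injective with probability $1-o(1)$, and the image $(u,v)$ of each edge satisfies $\E[1/(W_{uv}w_u)]=1/h$. Conditioning on injectivity and applying Jensen's inequality gives $\E[1_{\rm inj}\prod W_{uv}w_u]\ge(1-o(1))h^r$.

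The left side is the sum of $\pi_{\rm root}\prod W_{uv}^2$ over injective embeddings. Distinct embedded plane trees give distinct closed walks. Hence $\sum\pi_u(W^{2r})_{uu}\ge(1-o(1))(\gamma_rh)^r$. Finally, $(W^{2r})_{uu}\le\|W[S]\|^{2r}$ for the ball $S$ around $u$.
\end{proof}

\begin{lemma}[Sharp Rigidity]\label{lem:rigid}
Let $d=\Theta(\eps^{-2})$ and $\lambda=\Theta(\sqrt d)$. For any symmetric $M$, at most $n^{\lambda^2n/8+o(dn)}$ simple $d$-regular graphs have an adjacency matrix $A$ with $\|A-M\|\le\lambda$.
\end{lemma}
\begin{proof}
Fix $r$, and let $G_M$ be the graph of pairs with $|M_{uv}|\ge d^{-r-1}$. If any such $A$ exists, the rows of $M$ have norm $O(\sqrt d)$, so $G_M$ has maximum degree $d^{O(r)}$.

List the edges of $A$ in lexicographic order. Call an edge \emph{fresh} if its ends are at distance more than $2r$ in the union of $G_M$ and the earlier edges. A fresh edge costs $\lg n+O(1)$ bits, and any other edge costs $O(r^2\lg d)=o(\lg n)$ bits. So it suffices to show that the fresh graph has average degree $k\le\lambda^2/\gamma_r+o(d)$, and then to let $r\to\infty$.

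We may assume $k\to\infty$. Pass to a subgraph with average degree at least $k$ and minimum degree at least $k/2$, and take the ball $S$ given by Lemma \ref{lem:ball}. Considering the last fresh edge on a cycle shows that this ball is a tree, and that no two of its vertices are adjacent in $G_M$. Since $|S|\le2d^r$, the block of $M$ between the even and odd levels of the tree has norm at most $1$. The same block of $A$ dominates that of the tree entrywise. Hence $(\gamma_r-o(1))k\le(\lambda+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For fixed $g$ and even $d=n^{o(1)}$, the number of $d$-regular graphs of girth more than $g$ is $2^{(dn/2)\lg n-O(dn\lg d)}$ \cite{mww}.

(a) Let $d=2\lfloor\eps^{-2}\rfloor$. The nontrivial adjacency eigenvalues of almost all $d$-regular graphs are $O(\sqrt d)$ \cite{bfsu}. For these graphs either kind of sketch determines $A$ to within $\lambda=(1+o(1))\eps d$. By Lemma \ref{lem:rigid}, the sketches need $(dn/2-\lambda^2n/8-o(dn))\lg n=(\frac12-o(1))\bits$ bits.

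(b) Let $d=2\lfloor\omega\eps^{-2}\rfloor$, and let $G$ be $d$-regular of girth more than $2r+1$. Let $H$ be the decoded subgraph, with $m$ edges and weight matrix $W$. If $S$ induces a forest in $G$, then $\|L_G[S]-d\|\le2\sqrt d=o(\eps d)$, and so $\|L_H[S]-d\|\le(1+o(1))\eps d$. Since a forest is bipartite, $W[S]$ obeys the same bound. Single vertices and edges give $w_u=(1+o(1))d$ and $W_{uv}=O(\eps d)$.

Lemma \ref{lem:ball} now gives $\eps^2\ge(\gamma_r-o(1))n/2m$. At most $2^{(dn/2-m)\lg n+O(dn)}$ regular graphs of degree $d$ contain $H$, and $dn\lg d=o(\bits)$. So $(\gamma_r/2-o(1))\bits$ bits are needed, for every $r$.
\end{proof}

\section{Denoising a Sample}\label{sec:denoise}
Let $\xi_c$ be independent random variables with mean $0$ and variance $1$. For $W=\sum\xi_cW_c$, put
\[
\sigma(W)=\|\E W^*W\|^{1/2},\qquad v(W)=\sup_{\|H\|_F=1}\big(\E|\tr HW|^2\big)^{1/2},
\]
and let $R(W)$ be an almost sure bound on all the norms $\|\xi_cW_c\|$. A Hermitian $W$ is \emph{tame} if $\sigma=O(1)$ and $v,R=O(\log^{-3}n)$.

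Let $l_c$ be the creation operators on the full Fock space $\mathcal F$, so that $l_c^*l_{c'}=1_{c=c'}$. Put $W_\free=\sum W_c\otimes(l_c+l_c^*)$; its norm is at most $2\sigma$.

\begin{theorem}[\cite{bbvh,bvh}]\label{thm:free}
Let $W$ be Hermitian of dimension $m$, and let $W_0$ be any deterministic Hermitian matrix. With probability $1-O(me^{-t})$, every eigenvalue of $W_0+W$ is within
$O(\sqrt{v\sigma}\log^{3/4}m+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$
of the spectrum of $W_0\otimes1+W_\free$.
\end{theorem}
For tame $W$, $m=O(n)$ and $t=2\ln n$, this distance is $o(1)$.

In the next lemma, $D$ will be the error of an unbiased sample, and $X+N$ will be a second weighting of the same sample.

\begin{lemma}[Denoising]\label{lem:denoise}
For every $\delta>0$ there are finitely many pairs $(\alpha_j,z_j)$, closed under conjugation, with $z_j$ nonreal and $|z_j|<1$, such that
\[
\Phi(Y,\Sigma)=\sum_j\alpha_j\,(z_j^{-1}+z_j\Sigma-Y)^{-1}
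\]
has the following property. Let $N=\sum\xi_cN_c$ and $D=\sum\xi_cD_c$ be tame and symmetric. Let $X,\Gamma,U$ be deterministic and symmetric, with $\|\Gamma\|,\|U\|=O(1)$, and put $T_z=(1+z^2\Gamma-zX)^{-1}$. Suppose that
\begin{enumerate}
\item[(i)] $\begin{pmatrix}\E N^2&\E ND\\ \E DN&\E D^2\end{pmatrix}\preceq\begin{pmatrix}1-\Gamma&1\\1&U\end{pmatrix}+o(1)$;
\item[(ii)] $\|\E\,W(T_{it}-1)W'\|\to0$ for $W,W'\in\{N,D\}$ and every small enough rational $t>0$.
\end{enumerate}
Then, with probability $1-o(1)$,
\[
\pm\big(D-\Phi(X+N,\ \Gamma+\E N^2)\big)\preceq U+\delta .
\]
\end{lemma}
No bound on $\|X\|$ is assumed. The operator $T_{it}$ is bounded for small $t$ because its inverse has Hermitian part $1-t^2\Gamma$. Similarly, when $\Sigma\preceq1+o(1)$, each matrix inverted in $\Phi$ has a uniformly definite imaginary part. So $\Phi$ is bounded and Lipschitz in $(Y,\Sigma)$.

The main ingredient is an operator inequality. For $x\in\R\cup\{\infty\}$ outside $[-2,2]$, write $x=w+1/w$ with $|w|<1$. For $0<\rho<1$, let $g$ be the continuous odd function with
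\[
g(x)=x\quad(0\le x\le2),\qquad g(x)=w+\frac{(w-\rho)_+}{1-\rho}\quad(x>2).
\]
Put $k_z(x)=(1+z^2-zx)^{-1}$.

\begin{lemma}\label{lem:shrink}
Let $E$ be a projection-valued measure on $\R\cup\{\infty\}$, and write $\phi(Y)=\int\phi\,dE$. Let $r$ be a bounded operator such that
\begin{equation}\label{eq:key}
(r^*-z)\,k_z(Y)\,(r-z)=r^*r
\end{equation}
for all nonreal $z$ with $|z|<1$. Then $\pm(g(Y)-r-r^*)\preceq r^*r+3(1-\rho)$.
\end{lemma}
\begin{proof}
Let $E_b=E([-2,2])$ and $E_o=1-E_b$. We first show that
\begin{equation}\label{eq:out}
E_or=w(Y)E_o .
\end{equation}
Letting $z=it\to0$ in \eqref{eq:key} gives $E(\{\infty\})r=0$, as required at $w=0$. For the rest, fix a vector $\psi$ and define the measures $\mu_0=\|E\psi\|^2$, $\mu_1=2\operatorname{Re}\langle E\psi,r\psi\rangle$ and $\mu_2=\|Er\psi\|^2$. By \eqref{eq:key}, the integral $\int k_z\,(d\mu_2-z\,d\mu_1+z^2d\mu_0)$ is constant in $z$.

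Outside $[-2,2]$ we have $k_z=w/((w-z)(1-wz))$. So near any point of $(-1,1)\setminus\{0\}$, the integral differs by a holomorphic function from the Stieltjes transform, in the variable $w$, of the measure
\[
\frac{w}{1-w^2}(\mu_2-w\mu_1+w^2\mu_0)=\frac{w}{1-w^2}\,\|E(r-w(Y))\psi\|^2 .
\]
By Stieltjes inversion this measure vanishes, which proves \eqref{eq:out}.

Substituting \eqref{eq:out} into \eqref{eq:key} gives
\[
r^*r=(r^*-z)k_z(Y)E_b(r-z)+\frac{w(w-z)}{1-wz}E_o .
\]
The right side is holomorphic in the disc, so we may put $z=\rho$. On $[-2,2]$ the function $k_\rho$ is positive. Completing the square, the first term is at least $-E_b(r-\rho)-(r-\rho)^*E_b-k_\rho(Y)^{-1}E_b$. Using \eqref{eq:out} again, we get $r^*r+r+r^*\succeq h(Y)$, where
\[
h=\rho x-(1-\rho)^2\ \text{ on }[-2,2],\qquad h=2w+\frac{w(w-\rho)}{1-w\rho}=w+\frac{w(1+w)(1-\rho)}{1-w\rho}\ \text{ outside}.
\]
If $w\ge\rho$, then $h\ge2\rho$ and $g\le2$. If $w<\rho$, then $h\ge w-(1-\rho)$ and $g\le w$. Together with the formula on $[-2,2]$, this gives $g\le h+3(1-\rho)$ everywhere, which is one of the two inequalities. The other follows on replacing $(Y,r)$ by $(-Y,-r)$.
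\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:denoise}]
\emph{The free model.} By (i), there are bounded $2n\times n$ matrices $C_1,C_2$ such that the right side of (i) minus the left side is $(C_1\ C_2)^*(C_1\ C_2)+o(1)$. Let $\mathcal H_0=\C^n\otimes\mathcal F$, and form the direct sum of $\mathcal H_0$ with a chain $\mathcal H_1\oplus\mathcal H_2\oplus\cdots$ of copies of $\C^{2n}\otimes\mathcal F$.

Define operators $\ell$ and $r$ as follows. On the chain, both are the shift $\mathcal H_j\to\mathcal H_{j+1}$. On $\mathcal H_0$ they are
\[
\ell=\Big(\sum N_c\otimes l_c\Big)\oplus(C_1\otimes1),\qquad r=\Big(\sum D_c\otimes l_c\Big)\oplus(C_2\otimes1),
\]
with values in $\mathcal H_0\oplus\mathcal H_1$. Extend $X$ and $\Gamma$ by $0$ on the chain, extend $U$ and $T_z$ by $1$, and put $Y=X+\ell+\ell^*$.

We work in the $C^*$-algebra of bounded sequences of operators modulo sequences tending to $0$. For $z=it$ as in (ii) and $T=T_z$, the hypotheses say that
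\[
\ell^*T\ell=1-\Gamma,\qquad \ell^*Tr=r^*T\ell=1,\qquad r^*Tr=r^*r=U .
\]
The resolvent identity and the first relation give $(1-zT\ell^*)(1-zT\ell)k_z(Y)=T$. For small $t$ both factors are invertible, so
\[
k_z(Y)=(1-zT\ell)^{-1}\,T\,(1-z\ell^*T)^{-1}.
\]
The second relation gives $r^*-z=r^*(1-zT\ell)$ and $r-z=(1-z\ell^*T)r$. Hence the left side of \eqref{eq:key} equals $r^*Tr=r^*r$. By analytic continuation and taking adjoints, \eqref{eq:key} holds for all nonreal $z$ in the disc.

In a faithful representation of the algebra, the homomorphism $\phi\mapsto\phi(Y)$ on $C(\R\cup\{\infty\})$ is given by a projection-valued measure. So Lemma \ref{lem:shrink} applies.

Take $\rho=1-\delta/24$. Cauchy kernels span a dense subspace of $C_0(\R)$, so we can approximate $g$ to within $\delta/8$ by a real function $\sum\alpha_j(z_j+z_j^{-1}-x)^{-1}$. The resolvent of a shift plus its adjoint, at the point $z+z^{-1}$, has corner entry $z$. Also $C_1^*C_1=1-\Sigma+o(1)$, where $\Sigma=\Gamma+\E N^2$. So, by a Schur complement, the compression of $(z+z^{-1}-Y)^{-1}$ to $\mathcal H_0$ is $(z^{-1}+z\Sigma-X-N_\free)^{-1}+o(1)$. Compressing the conclusion of Lemma \ref{lem:shrink} gives, for large $n$,
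\[
F_\free:=U\pm\big(D_\free-\Phi(X+N_\free,\Sigma)\big)\succeq-\delta/2 .
\]

\emph{The random matrix.} Let $F$ be the same expression in $N$ and $D$. Take one index $j$ from each conjugate pair, and put $\Lambda_j=\pm\alpha_j^{-1}(z_j^{-1}+z_j\Sigma-X-N)$. For real $x$, form the Hermitian block matrix $\mathbb L(x)$ with corner block $U\pm D-x$ and further diagonal blocks $\left(\begin{smallmatrix}0&\Lambda_j\\ \Lambda_j^*&0\end{smallmatrix}\right)$, each joined to the corner by $(1\ \ 1)$. Its Schur complement is $F-x$. Since $\|\Lambda_j^{-1}\|=O(1)$,
\[
\|(F-x)^{-1}\|\le\|\mathbb L(x)^{-1}\|=O(1+\|(F-x)^{-1}\|).
\]
The same holds in the free model.

For $x\le-\delta$, the free version of $\mathbb L(x)$ therefore has a uniformly bounded inverse. The random part of $\mathbb L(x)$ is tame. By Theorem \ref{thm:free}, with high probability $F$ has no eigenvalue within a fixed distance of $x$. The same theorem gives $\|F\|=O(1)$. A union bound over a finite grid of values of $x$ shows that $F\succeq-\delta$.
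\end{proof}

\section{Removing Short Cycles}\label{sec:cycles}
Suppose the edges of a graph are partitioned into classes. A closed walk is \emph{tree-like} if every class that it uses occurs exactly twice, and the resulting pairing of its steps is noncrossing. We write $c\ni u$ if $u$ is a vertex of the class $c$, and $P_c$ for the coordinate projection onto the vertices of $c$.

\begin{lemma}[Decomposition]\label{lem:decomp}
Fix $K$ and $\delta$, and let $J=\lceil K/\delta\rceil$. Let a simple graph have at most $Kn/\eps^2$ edges and maximum degree at most $d=\omega/\eps^2$. Then its edges split into a set $E_0$ and classes of at most $J$ edges, such that:
\begin{enumerate}
\item[(a)] $E_0$ and any $m$ classes can be stored in $m\lg n+(2\delta+o(1))\bits$ bits;
\item[(b)] for each fixed $j$, the number of closed walks of length $j$ that avoid $E_0$ and are not tree-like is $o(n\eps^{-j})$.
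\end{enumerate}
\end{lemma}
\begin{proof}
Call an edge \emph{rich} if its ends are joined by $\omega^{\omega+1}$ edge-disjoint paths of length at most $\omega$. If we keep each edge with probability $1/\omega$, one of these paths survives with probability at least $1-e^{-\omega}$. So some set of $o(n/\eps^2)$ edges joins the ends of every rich edge by a path of length at most $\omega$. Once that set is stored, each rich edge costs $O(\omega\lg d)$ bits. We put the rich edges in $E_0$, at total cost $o(\bits)$.

For any other edge $e$, take a maximal edge-disjoint family of paths of length at most $\omega$ between its ends, including $e$ itself. Let $S(e)$ be the set of nonrich edges on these paths. Then $|S(e)|\le s:=\omega^{\omega+2}=\eps^{-o(1)}$. Every path of at most $\omega$ nonrich edges between the ends of $e$ meets $S(e)$.

Call an ordered pair of vertices $(v,v')$ \emph{popular} if there are more than $\sqrt d$ pairs $(e,f)$ with $f\in S(e)$, $v\in e$ and $v'\in f$. There are at most $2sn\sqrt d$ popular pairs, and we store them in $o(\bits)$ bits. The two vertices of a popular pair are within distance $\omega$, so each vertex is in $d^{O(\omega)}$ such pairs.

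\emph{Link} $e=uv$ to $f=u'v'\in S(e)$ if, for some labeling of the ends, both $(u,u')$ and $(v,v')$ are popular. A component of the link relation is described by one of its edges and $O(\omega\lg d)$ bits for each further edge. At most $\delta n/\eps^2$ components have more than $J$ edges, and we add them to $E_0$. The remaining components are the classes. This proves (a).

For (b), let $A$ be the adjacency matrix of the edges outside $E_0$. By degeneracy, these edges can be colored with $2s$ colors so that $e$ differs in color from every edge of $S(e)\setminus\{e\}$. Each color then has girth more than $\omega$. The triangle inequality for Schatten norms gives $\|A^a\|_F^2\le n(2s)^{2a}(4d)^a$ for fixed $a$.

Consider closed walks whose first step $e=(u,v)$ lies in a class that does not recur. Some later step $f=(v',u')$ is in $S(e)$. As $e$ and $f$ are not linked, $(v,v')$ or $(u,u')$ is unpopular. For a fixed position of $f$, the number of these walks is at most
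\[
\sum_{e,f}A^a(v,v')\,A^b(u',u),\qquad a+b=j-2 .
\]
In this sum an unpopular pair occurs at most $\sqrt d$ times, and any pair occurs at most $sd$ times. By Cauchy--Schwarz, the sum is at most
\[
2\,(\sqrt d\cdot sd)^{1/2}\,\|A^a\|_F\|A^b\|_F\le n\,d^{j/2-1/4}\eps^{-o(1)}=o(n\eps^{-j}).
\]
By rotation, we may now assume that every class used occurs at least twice.

Fix the pattern of equal classes and expose the steps one at a time. A step in a new class with one known end has at most $d$ choices. A step in a known class has at most $2J$ choices. So patterns with fewer than $j/2$ classes contribute $O(nd^{(j-1)/2})$ walks.

What remains are crossing pairings. Take paired steps $a<a'$ and a step $b$ between them whose partner lies outside. Expose $a,\dots,b-1$, then $a',a'-1,\dots,b+1$. Step $b$ has a new class, but both its ends are known. So these patterns contribute $O(nd^{j/2-1})$ walks.
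\end{proof}

We now turn this into information about resolvents. A walk is \emph{reducible} if its steps admit a noncrossing pairing in which paired steps share a class. A symmetric matrix $Z$ is \emph{local} if, for some fixed $L$,
\[
0\le Z_{uv}\le L\sum_{i\le L}\eps^{2i}\,\#\{\text{reducible walks of length $2i$ from $u$ to $v$}\}.
\]
The identity is local. The row sums of a local matrix are $\eps^{-o(1)}$.

A uniformly bounded family of matrices $H_t$, indexed by small real $t$, is \emph{diffuse} if $\sum_u\max_v|H_t(u,v)|^2=o(n)$ for each $t$. Perturbations with $\|\cdot\|_F^2=o(n)$ preserve this property. For a diffuse family, there is one set of $o(n)$ \emph{bad} vertices such that, for every rational $t$, all entries of $H_t$ in the other rows are uniformly $o(1)$. To see this, enumerate the rationals and apply Markov's inequality to $\sum_k2^{-k}\max_v|H_{t_k}(u,v)|^2$.

\begin{lemma}\label{lem:local}
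In the setting of Lemma \ref{lem:decomp}, let $X_c$ be symmetric, supported on the edges of $c$, with entries in $[0,\eps]$. Let $Z$ be local with $\frac12\preceq Z\preceq2$. Put $X=\sum X_c$ and $\Gamma=\sum X_cZX_c$, and suppose $\|\Gamma\|=O(1)$. Then the family $(Z^{-1}+z^2\Gamma-zX)^{-1}-Z$, for $z=it$, is diffuse.
\end{lemma}
\begin{proof}
For a sequence $\mathbf c=(c_1,\dots,c_j)$ in which consecutive classes differ, put $Q_{\mathbf c}=ZX_{c_1}Z\cdots X_{c_j}Z$. Let $R_j=\sum_{\mathbf c}Q_{\mathbf c}$, and let $R_0=Z$.

Expand $R_j(u,v)^2$ and use locality to bound the terms with $\mathbf c\ne\mathbf c'$. This gives closed walks of bounded length, each of weight $O(\eps^{\rm length})$. Such a walk consists of $2j$ marked steps separated by reducible pieces. If it were tree-like, the marked steps would be paired with each other. No pair could lie within $\mathbf c$ or within $\mathbf c'$, since an innermost such pair would be consecutive. That would force $\mathbf c=\mathbf c'$. So by Lemma \ref{lem:decomp}(b),
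\[
R_j(u,v)^2=\sum_{\mathbf c}Q_{\mathbf c}(u,v)^2+e_{uv},\qquad e_{uv}\ge0,\quad\sum_{u,v}e_{uv}=o(n).
\]
Summing over $u$ and $v$, one class at a time, gives $\|R_j\|_F^2\le4(2\|\Gamma\|)^jn+o(n)$.

For $j\ge1$ we have $Q_{\mathbf c}(u,v)=O(\eps^j)$. Also, $X$ has entries at most $\eps$ and row sums at most $\eps^{-1-o(1)}$, so $R_j(u,v)\le\eps^{2-j-o(1)}$. Hence $\sum_{\mathbf c}Q_{\mathbf c}(u,v)^2\le\eps^{2-o(1)}$, and $\sum_u\max_vR_j(u,v)^2=o(n)$.

Inclusion--exclusion on the first class gives
\[
XR_j=Z^{-1}R_{j+1}+\sum_{i=1}^j(-1)^{i-1}\Big(\sum_cX_c(ZX_c)^i\Big)R_{j-i}.
\]
The matrix in parentheses is $\Gamma$ for $i=1$, and it has norm $O(\eps)$ for $i\ge2$. So, up to Frobenius error $o(\sqrt n)$,
\[
(Z^{-1}+z^2\Gamma-zX)\sum_{j<k}z^jR_j=1-z^kZ^{-1}R_k+z^{k+1}\Gamma R_{k-1}.
\]
For small $t$, the inverse is therefore within $(O(2^{-k})+o(1))\sqrt n$ of $\sum_{j<k}z^jR_j$ in Frobenius norm. Let $k\to\infty$.
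\end{proof}

\section{Upper Bound for Regular Graphs}\label{sec:regular}
\begin{theorem}\label{thm:regular}
Assume \eqref{eq:range}. The adjacency matrix of any simple graph with maximum degree at most $d$ can be stored to within $\eps d$ in operator norm using $(\frac12+o(1))\bits$ bits. In particular, simple regular graphs have quadratic $\eps$-additive sketches of this size.
\end{theorem}

If $d\le\eps^{-2}$, we store the graph. If $\eps^{-2}<d<2\eps^{-2}$, put $d'=\lfloor\eps^2d^2/2\rfloor$. By Vizing's theorem, storing $d+1-d'$ matchings leaves maximum degree at most $d'$. The remainder must be sketched with error parameter $\eps'=\eps d/d'$, and $d'\ge2/\eps'^2$. Granting the theorem in that case, the total cost is that of $\frac n2(d-\eps^2d^2/4+2)\le\frac n2(\eps^{-2}+2)$ edges.

So assume $d\ge2\eps^{-2}$, and put
\[
a=\frac1{\eps^2d}\le\frac12,\qquad\lambda=\eps d,\qquad\text{so that }\lambda^{-2}=\frac ad .
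\]
Passing to a subsequence, either $a\to0$ or $a$ is bounded below. In the first case, make each edge its own class. In the second, apply Lemma \ref{lem:decomp} and store $E_0$. Let $A_c$ be the adjacency matrix of the class $c$, and put
\[
p_c=\min(1,a|c|),\qquad q_c=1-p_c,\qquad\eta(H)=\lambda^{-2}\sum q_cA_cHA_c .
\]
Then $\sum p_c\le n/(2\eps^2)$. By Lemma \ref{lem:cheap}, any sum $\sum s_cA_cHA_c$ with $\|H\|=O(1)$ and $s_c=O(1/d)$ is cheap.

\begin{lemma}\label{lem:Z}
There is a cheap local matrix $Z$ with $\frac12\preceq Z\preceq2$ such that
\[
\lambda^{-2}\sum\frac{q_c^2}{p_c}A_cZA_c\preceq Z^{-1}+o(1),\qquad Z^{-1}+\eta(Z)\preceq1+O(\delta).
\]
\end{lemma}
\begin{proof}
Let $y=1/(1-a)\le2$. Call $H$ \emph{admissible} if it has nonnegative entries, $1\preceq H\preceq2$, and $H_{uu}\le y$ for all $u$. Since $H-1\succeq0$, the off-diagonal entries of such an $H$ are at most $y-1=ay$. For $s_c\ge0$, Cauchy--Schwarz gives
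\begin{equation}\label{eq:cs}
\sum s_cA_cHA_c\preceq\max_c(s_c|c|)\sum_eA_eHA_e\preceq\max_c(s_c|c|)\,(yd+2).
\end{equation}

Fix $0<\theta<1$. We claim that $H'=(1-\theta\eta(H))^{-1}$ is admissible for large $n$. By \eqref{eq:cs}, $\theta\eta(H)\preceq\frac12$, so only the diagonal bound is in question. Suppose that $\max_uH'_{uu}-1=\gamma ay$ with $\gamma>1$. Then $H'$ has diagonal entries at most $\gamma y$ and off-diagonal entries at most $\gamma ay$. From $H'=1+\theta\eta(H)H'$ we get
\[
H'_{uu}-1=\frac{\theta a}d\sum_cq_c\sum_{v:\,uv\in c}\ \sum_{(v',u')}H_{vv'}H'_{u'u},
\]
where $(v',u')$ runs over the oriented edges of $c$.

If $|c|=j\ge2$, the innermost sum is at most $\gamma y^2(1+a^2+(j-1)(a+a^2))$. Moreover,
\[
(1-ja)(1+(j-1)a+ja^2)\le1-a .
\]
So $q_c$ times the innermost sum is at most $\gamma y$. If $|c|=1$, the corresponding bound is $\gamma y+H_{uv}H'_{uv}$, and the extra terms sum over $v$ to at most $4$. Hence $\gamma ay\le\theta a(\gamma y+4/d)$, which is false for large $n$. This proves the claim.

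Iterate the map $H\mapsto H'$, starting from $H=1$. The iterates are power series in $\theta$ with nonnegative coefficients. They increase to an admissible fixed point $Z_*=\sum\theta^iZ_i$, where $Z_0=1$ and $Z_{i+1}=\sum_{j\le i}\eta(Z_j)Z_{i-j}$. Using $\theta=1-\delta/2$ shows that $\|Z_i\|\le2(1-\delta/2)^{-i}$. So at $\theta=1-\delta$ the series converges geometrically, uniformly in $n$.

By \eqref{eq:cs}, $\lambda^{-2}\sum(q_c/p_c)A_cZ_*A_c\preceq1+o(1)$. Subtracting $\eta(Z_*)$ gives the first inequality for $Z_*$. The fixed point equation gives the second.

Finally, let $Z$ be $1-\delta$ times a fixed truncation of the series that is within $\delta$ of $Z_*$. Then $(1-\delta)^2Z_*\preceq Z\preceq Z_*$, so both inequalities hold for $Z$. The recursion for $Z_i$ shows that $Z$ is local and cheap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Put $X_c=\lambda^{-1}q_cA_c$, $X'=\sum X_c$ and $\Gamma'=\sum X_cZX_c$. Let $T'_z=(Z^{-1}+z^2\Gamma'-zX')^{-1}$. The family $T'_{it}-Z$ is diffuse. When $a$ is bounded below, this is Lemma \ref{lem:local}. When $a\to0$, it holds because $\|X'\|_F^2\le an$ and $\|\Gamma'\|=O(a)$.

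Call a class \emph{exceptional} if it contains a bad vertex. These classes have $o(nd)$ edges in total. By Lemma \ref{lem:cheap}, their contributions to $A/\lambda$ and to $X'$ are cheap.

Store each other class independently with probability $p_c$, and let $1_c$ be the indicator of this event. With sums over nonexceptional classes, define
\[
D=\lambda^{-1}\sum\Big(\frac{1_c}{p_c}-1\Big)Z^{1/2}A_cZ^{1/2},\qquad N=\lambda^{-1}\sum q_c\Big(\frac{1_c}{p_c}-1\Big)Z^{1/2}A_cZ^{1/2}.
\]
Here $R=O(\eps)$. Also $v^2=O(1/d)$, because the $A_c$ have disjoint supports. So $N$ and $D$ are tame. Put
\[
X=Z^{1/2}X'Z^{1/2},\qquad\Gamma=Z^{1/2}\Gamma'Z^{1/2},\qquad U=1+Z^{1/2}\eta(Z)Z^{1/2}.
\]

We check (i). Let $W_c=\lambda^{-2}Z^{1/2}A_cZA_cZ^{1/2}$. The left side of (i) is at most the sum over \emph{all} classes of $\frac{q_c}{p_c}\left(\begin{smallmatrix}q_c^2&q_c\\q_c&1\end{smallmatrix}\right)\otimes W_c$. Subtracting this sum from $\left(\begin{smallmatrix}1-\Gamma&1\\1&U\end{smallmatrix}\right)$ leaves a matrix whose four blocks all equal $1-\sum(q_c^2/p_c)W_c$. By Lemma \ref{lem:Z}, this is at least $-o(1)$.

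For (ii), note that $T_z=Z^{-1/2}T'_zZ^{-1/2}$. Each expectation in (ii) is therefore $\sum s_cZ^{1/2}A_c(T'_z-Z)A_cZ^{1/2}$, with $0\le s_c\le1/d$. It has norm $o(1)$, because $\|P_c(T'_z-Z)P_c\|=o(1)$ uniformly over nonexceptional classes, and $\|\sum A_c^2\|=O(d)$.

Let $\Sigma=\Gamma+\E N^2$. Up to $o(1)$, the decoder knows $A/\lambda+Z^{-1/2}DZ^{-1/2}$, as well as $Z$, $\Sigma'=Z^{-1/2}\Sigma Z^{-1/2}$ and $Y'=X'+Z^{-1/2}NZ^{-1/2}$. From the first of these it subtracts
\[
Z^{-1/2}\Phi(X+N,\Sigma)Z^{-1/2}=\sum_j\alpha_jZ^{-1}\big(z_j^{-1}Z^{-1}+z_j\Sigma'-Y'\big)^{-1}Z^{-1},
\]
which is Lipschitz in $(Z,\Sigma',Y')$. By Lemmas \ref{lem:denoise} and \ref{lem:Z}, the result is within $1+O(\delta)$ of $A/\lambda$ with high probability.

Also with high probability, the sample has at most $(\frac12+o(1))n/\eps^2$ classes. Fix an outcome for which both events hold. The sketch has $(\frac12+O(\delta))\bits$ bits and error $(1+O(\delta))\eps d$. Rescale $\eps$ and let $\delta\to0$.
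\end{proof}

\begin{remark}
Let $\gamma\to0$ with $\gamma/\eps\to\infty$, and consider the simple regular graphs whose second smallest Laplacian eigenvalue is at least $(1-\gamma)$ times the degree. Projecting an additive sketch orthogonally to the constant vector gives a spectral sketch with error $(1+o(1))\eps$. By \cite{bfsu}, this family contains almost all the graphs in Theorem \ref{thm:lower}(a). So $(\frac12+o(1))\bits$ is also the optimal size of quadratic $\eps$-\emph{spectral} sketches for this family.
\end{remark}

\section{Upper Bound for Weighted Graphs}\label{sec:general}
\begin{theorem}\label{thm:general}
Assume \eqref{eq:range}. Every graph with integer weights at most $n^{O(1)}$ has a quadratic $\eps$-spectral sketch of $(1+o(1))\bits$ bits.
\end{theorem}

Two things change. The error must be measured against the Laplacian, and the fluctuations of the degrees are not tame and must be removed.

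\paragraph{Sampling probabilities.}
Store the connected components, so that the decoder can project onto the range of $L_G$. The nonzero eigenvalues of $L_G$ are at least $n^{-2}$. Replace $G$ by a $\delta\eps$-sparsifier with $O(n/\eps^2)$ edges \cite{bss}. Drop weights below $n^{-10}$ and round the others to powers of $1+\eps^2$. Each weight now takes $o(\lg n)$ bits.

The set $V_0$ of vertices with more than $\omega/\eps^2$ neighbors has size $o(n)$. Apply Lemma \ref{lem:decomp} to the edges avoiding $V_0$, and store $E_0$. Make each edge meeting $V_0$ its own class.

Let $L_c$ be the Laplacian of the class $c$, and let $\kappa=n^{-3}$. By Brouwer's theorem there are $q_c\in(0,1]$ with
\[
q_c=\big(1+\eps^{-2}\tr(L_cB^{-1})\big)^{-1},\qquad B=\kappa+\sum q_cL_c .
\]
Then $p_c:=1-q_c=\eps^{-2}\tr(q_cL_cB^{-1})$, and so $\sum p_c\le n/\eps^2$. Store the classes with $q_c<\delta$ outright, and call the others \emph{active}.

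Store the diagonal of $B$, and rescale coordinates so that it becomes the identity. Then $B\preceq2$. Write $V_c^0=q_cL_c=F_c^0(F_c^0)^T$, with one column of $F_c^0$ per edge, and let $\Delta_c=\diag V_c^0$. We have $V_c^0\preceq\eps^2p_cB$. So every edge carries at most an $\eps^2$ fraction of the diagonal entry of $B$ at each of its ends. Consequently the entries of $1-B$ are at most $\eps^2$, and its rows have squared norm at most $\eps^2$.

Using $O(n/\eps)$ edges, store a matrix $\tilde B$ with $B\preceq\tilde B\preceq(1+\sqrt\eps)B$. Put
\[
M=\tilde B^{-1/2},\qquad F_c=MF_c^0,\qquad V_c=F_cF_c^T,\qquad S_c=\frac{V_c}{\eps\sqrt{p_c}} .
\]
Then $\sum V_c\preceq1$ and $\tr V_c\le\eps^2p_c$, so $S_c^2\preceq V_c$. Also
\begin{equation}\label{eq:close}
\sum\|F_c-F_c^0\|_F^2\le\|1-\tilde B^{1/2}\|_F^2\le\|1-\tilde B\|_F^2=O(\eps n).
\end{equation}
With sums over active classes, define
\[
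X=\eps^{-1}M\sum(V_c^0-\Delta_c)M,\qquad\Gamma=\eps^{-2}\sum(V_c^2-\Delta_c^2),\qquad U=1+\sum\frac{p_c}{q_c}V_c .
\]
Both $\Gamma$ and $U$ are bounded.

\begin{lemma}\label{lem:diffuse}
With $T_z=(1+z^2\Gamma-zX)^{-1}$, the family $T_{it}-1$ is diffuse.
\end{lemma}
\begin{proof}
Put $X_c=\eps^{-1}(\Delta_c-V_c^0)$, $X^0=\sum X_c$ and $\Gamma^0=\sum X_c^2$. Lemma \ref{lem:local} applies, with $Z=1$, to the classes avoiding $V_0$. We pass from that resolvent to $T_z$ by changes that each have $\|\cdot\|_F^2=o(n)$. All the resolvents involved are bounded, so it is enough that each change to their inverses has rank $o(n)$ or has $\|\cdot\|_F^2=o(n)$.

Restoring the edges at $V_0$ changes $X^0$ by rank at most $2|V_0|$. It changes $\Gamma^0$ by a bounded positive matrix of trace at most $2|V_0|$. Next,
\[
\Gamma-\Gamma^0=\eps^{-2}\sum\big(V_c^2-(V_c^0)^2\big)-\eps^{-1}\sum(\Delta_cX_c+X_c\Delta_c).
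\]
The first sum is bounded, and it has trace norm $O(\sqrt\eps\,n)$ by \eqref{eq:close}. The second is entrywise at most $2(1-B)$.

Finally, $X=-MX^0M$, and the sign only replaces $t$ by $-t$. By \eqref{eq:close}, $M$ differs by rank $o(n)$ from a symmetric $M'$ with $\|M'-1\|=o(1)$. The identity
\[
(1+z^2\Gamma+zM'X^0M')^{-1}=M'^{-1}\big(M'^{-1}(1+z^2\Gamma)M'^{-1}+zX^0\big)^{-1}M'^{-1}
\]
shows that replacing $M'$ by $1$ changes the resolvent by $o(1)$ in norm.
\end{proof}

Let $P$ be the projection onto the bad vertices. Choose $\gamma\to0$ with $\tr P=o(\gamma n)$. Call an active class \emph{ordinary} if
\begin{equation}\label{eq:ord}
p_c\ge\eps^{1/4},\qquad\|F_c-F_c^0\|_F^2\le\eps^{1/2}\cdot\eps^2p_c,\qquad\|PF_c\|_F^2\le\gamma\,\eps^2p_c,
\end{equation}
and \emph{exceptional} otherwise. There are $O(n/\eps^2)$ classes, and $\sum\|PF_c\|_F^2\le\tr P$. Together with \eqref{eq:close}, this shows that the exceptional classes have $\sum\eps^2p_c=o(n)$. By Lemma \ref{lem:cheap}, the sums $\eps^{-1}\sum V_c$ and $\eps^{-1}\sum V_c/q_c$ over them are cheap.

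Store each ordinary class with probability $p_c$, and put $\xi_c=(1_c-p_c)/\sqrt{p_cq_c}$. Then $|\xi_c|=O(\eps^{-1/8})$. With sums over ordinary classes, define
\[
N^0=\sum\xi_c\,q_c^{1/2}S_c=\frac1\eps\sum\Big(\frac{1_c}{p_c}-1\Big)V_c,\qquad D^0=\sum\xi_c\,q_c^{-1/2}S_c=\frac1\eps\sum\Big(\frac{1_c}{p_c}-1\Big)ML_cM .
\]

\begin{lemma}[Degree Correction]\label{lem:degree}
There are tame symmetric matrices $N$ and $D$, linear in the $\xi_c$, that satisfy (i) and (ii) of Lemma \ref{lem:denoise}. Moreover, $\E N^2$ is cheap, and with high probability so are $N-N^0$ and $D-D^0$.
\end{lemma}
\begin{proof}
Let $W=\sum\xi_cW_c$ be either $N^0$ or $D^0$, and put $W^\loc=\sum\xi_cP_cW_c$. For each vertex $u$, consider the span of the two diagonal entries $(N^0)^\loc_{uu}$ and $(D^0)^\loc_{uu}$, regarded as random variables. Let $g_{u,i}=\sum_{c\ni u}\phi_{u,i}(c)\xi_c$, for $i\le2$, be an orthonormal basis of this span.

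Project every entry in row $u$ of $W^\loc$ onto the span. This gives
\[
C=\sum_{u,i}g_{u,i}\,e_um_{u,i}^T,\qquad m_{u,i}=\sum_{c\ni u}\phi_{u,i}(c)W_ce_u .
\]
The matrices $C$ and $W^\loc$ have the same diagonal. Let $C^\circ$ be the off-diagonal part of $C$, and let $\bar W=W-\diag W^\loc$. Define
\[
\tilde W=\bar W-C^\circ-(C^\circ)^T=(W^\loc-C)+\mathcal E,\qquad\mathcal E=(W-W^\loc)-(C^\circ)^T .
\]
We take $N$ and $D$ to be the two matrices $\tilde W$.

\emph{Tameness.} Write $V_c=V_c^0+G_cF_c^T+F_c^0G_c^T$, where $G_c=F_c-F_c^0$. We bound $v(\bar W)$ by pairing with a matrix $H$ of Frobenius norm $1$. The terms $(V_c^0-\Delta_c)/(\eps\sqrt{p_c})$ have disjoint supports and Frobenius norm $O(\eps)$, so they contribute $O(\eps^2)$ to $v^2$. By \eqref{eq:ord}, the terms containing $G_c$ contribute at most $O(\eps^{1/2})$ times
\[
\sum_c\big(\|HF_c\|_F^2+\|H^TF_c\|_F^2+\|\diag(H)F_c\|_F^2\big)=O(1),
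\]
plus the same expression with $F_c^0$ in place of $F_c$. So $v(\bar W)=O(\eps^{1/4})$.

Taking $H$ supported on the off-diagonal part of row $u$ shows that $m_{u,i}$, with coordinate $u$ deleted, has norm $O(\eps^{1/4})$. Each class has at most $2J$ vertices, and $\sum_c\phi_{u,i}(c)^2=1$. Cauchy--Schwarz therefore gives
\[
v(C^\circ)=O(\eps^{1/4}),\qquad\sigma((C^\circ)^T)=O(\eps^{1/4}),\qquad R(C^\circ)=O(\eps^{1/8}).
\]
Also $R(\bar W)=O(\eps)$. Since $(1-P_c)F_c^0=0$, \eqref{eq:ord} gives $\sum S_c(1-P_c)S_c\preceq\eps^{1/2}\sum V_c$. Hence $\sigma(\mathcal E)=O(\eps^{1/4})$. Projection does not increase the variance of a row, so $\sigma(W^\loc-C)=O(1)$. Thus $\tilde W$ is tame. By Cauchy--Schwarz, we may replace $\tilde W$ by $W^\loc-C$, transposed when it is the left factor, in (i), (ii) and $\E N^2$, with error $o(1)$.

\emph{Condition (i).} The same projection is applied to row $u$ of both matrices. So the left side of (i) is at most
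\[
\sum_{c\text{ active}}\begin{pmatrix}q_c&1\\1&1/q_c\end{pmatrix}\otimes S_c^2+o(1).
\]
We have $\Gamma\preceq\sum p_cS_c^2$ and $U\succeq1+\sum(p_c/q_c)S_c^2$. Hence $\left(\begin{smallmatrix}1-\Gamma&1\\1&U\end{smallmatrix}\right)$ exceeds the displayed sum by at least $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)\otimes(1-\sum S_c^2)\succeq0$.

\emph{Condition (ii).} By \eqref{eq:ord}, $\sigma(P(W^\loc-C))^2\le\|\sum W_cPW_c\|=O(\gamma)$. So we may delete the bad rows. The coefficient of $\xi_c$ in what remains is supported on at most $2J$ rows, none of them bad. On these rows and columns $T_{it}-1$ has norm $o(1)$, uniformly in $c$. This gives (ii).

\emph{Cost.} We have $C=\sum_{u,i,c}(g_{u,i}\phi_{u,i}(c)e_u)(W_ce_u)^T$, and each $W_ce_u$ is $M$ times a sparse vector. By Bernstein's inequality, with high probability all $g_{u,i}$ are $O(\eps^{-1/8}\log n)$. So Lemma \ref{lem:cheap} applies with $h=O(\eps^{-1/4}\log^2n)$ and $\tau\le nh$. Thus $C$ is cheap, and so is $\tilde W-W=-C-C^T+\diag C$.

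Finally, for $W=N^0$,
\[
\E N^2=\sum W_cP_cW_c-\sum_{u,i}m_{u,i}m_{u,i}^T+o(1).
\]
The first sum is cheap by Lemma \ref{lem:cheap}. So are the two bounded matrices with rows $m_{u,1}$ and $m_{u,2}$, and hence so is the second sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
With each sampled class, store $1/p_c$ and $1/q_c$ to relative precision $\eps^2$. This takes $o(\lg n)$ bits per class. Since $p_c\ge\eps^{1/4}$, the rounding changes the matrices below by $o(1)$. Also store the diagonal matrix $\sum\Delta_c$ over active classes. The matrix $\Gamma$ is cheap by Lemma \ref{lem:cheap}.

Let $L=\sum L_c$, over all classes. Up to $o(1)$, the decoder now knows
\[
X+N,\qquad\Gamma+\E N^2,\qquad\eps^{-1}MLM+D .
\]
It subtracts $\Phi(X+N,\Gamma+\E N^2)$ from the last matrix and undoes the normalizations, obtaining $\hat L$. By Lemmas \ref{lem:denoise} and \ref{lem:degree}, with high probability, in the original coordinates,
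\[
\pm(\hat L-L)\preceq\eps\Big((1+\delta+o(1))\tilde B+\sum p_cL_c\Big)\preceq(1+O(\delta))\,\eps\,(L+\kappa).
\]
The decoder adds the Laplacian of $E_0$ and projects onto the range of $L_G$, where $\kappa$ is negligible. The result is a $(1+O(\delta))\eps$-spectral sketch.

With high probability, at most $(1+O(\delta))n/\eps^2$ classes are sampled or stored outright. By Lemma \ref{lem:decomp}(a), the sketch has $(1+O(\delta))\bits$ bits. Fix a successful outcome, rescale $\eps$, and let $\delta\to0$.
\end{proof}

\begin{remark}
The constant $\frac12$ in Theorem \ref{thm:lower}(a) is proved only for quadratic sketches. An arbitrary $\eps$-additive sketch determines a quadratic $2\eps$-additive sketch: decode to any regular graph consistent with it. So for arbitrary additive sketches of simple regular graphs, the optimal size lies between $(\frac18-o(1))\bits$ and $(\frac12+o(1))\bits$.
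\end{remark}

\end{document}
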